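# Rate Separation in Discrete Diffusion from One Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

At low noise, the exact reverse kernel of a discrete diffusion separates two kinds of information. The order of magnitude of a one-token edit records whether it approaches the data *support*, and the coefficient records data *frequencies*. Müller, Gonon, Shen, Hsieh and He (2026) proved this separately for uniform and absorbing diffusion, by summing over all predecessors of the current string and estimating the terms. We give one short, self-contained proof of both theorems. Rolling back a single token removes the sum over predecessors. What remains is a ratio of two values of a Hamming distance enumerator, evaluated near zero for uniform diffusion and exactly at zero for absorbing diffusion. The proof gives both limits in closed form at every noise level, and one further comparison gives the finite-step versions.

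## 1 Introduction

Discrete diffusion language models generate text by reversing a process that corrupts tokens independently. The two standard corruptions replace a token by a uniformly random one or by a mask (Austin et al., 2021). Müller et al. (2026) argue that these models learn which strings are admissible before they learn how often each occurs. Their main theoretical result is a *rate separation* for the exact reverse kernel at noise level $\sigma\to0$. Under uniform diffusion, an edit that changes the Hamming distance to the support by $\Delta$ has normalized probability of order $\sigma^{\Delta}$, with an explicit coefficient. Under absorbing diffusion, only edits with $\Delta=-1$ survive.

**Central observation.** Let $r$ be the odds that a token appears as one specified wrong vocabulary token rather than as itself. Uniform diffusion has $r\approx\sigma/K$, where $K$ is the vocabulary size. Masking never shows a wrong vocabulary token.

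> **One-Polynomial Principle:** both theorems follow from the same polynomial in $r$. Masking is the case $r=0$.

**Small-noise expansion from one formula.** Write $D$ for the data support and $d$ for Hamming distance. Under either mechanism, a string $u$ of length $H$ with $k$ masks has probability

$$
\underbrace{\sigma^{k}a^{H-k}}_{\text{independent of the data}}\cdot\underbrace{r^{\,d(u,D)-k}}_{\text{support}}\cdot\underbrace{F_u(r)}_{\text{frequency}}. \tag{$\star$}
$$

Here $a$ is the probability that a token appears as itself. The polynomial $F_u$ has as its constant term the data mass of the points of $D$ nearest to $u$. Two observations turn $(\star)$ into a proof.

1. **Only one token has to go back in time.** The normalized reverse probability is a ratio whose numerator is the probability of the edited string when one token is read a step earlier. That token rarely changes in one step, so the limit is a ratio of two instances of $(\star)$.

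2. **The corruption gate is a power of zero.** For uniform diffusion this ratio contains $r^{\Delta}$, which gives the three scales. For masking it contains $0^{\Delta+1}$, which is the indicator of $\Delta=-1$.

**Contributions.** First, Appendix A.1 proves Theorems 2.1 and 2.2 of Müller et al. together, with their hypotheses and error terms, using only the definition of the forward process. For each mechanism, the original proof establishes an asymptotic lemma for the marginal, sums over the earlier values of the other $H-1$ tokens, groups the terms by the number of simultaneous changes, and estimates each group. For masking it also determines which strings can be completed to a point of $D$. Our proof needs neither the sum nor the case analysis, and it takes $\sigma\to0$ only in its last lines.

Second, Appendix A.2 obtains their finite-step Theorems B.1 and B.2 by comparing one factor of a product. The original proofs bound simultaneous changes by triangle inequalities in five cases.

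Third, the same comparison shows that the three scales persist under the linear schedule down to $\sigma=2/T$, where $T$ is the number of steps (Corollary 2.1). The original finite-step theorem requires $\sigma\gtrsim T^{-1/2}$.

**Relation to prior work.** The rate separation is due to Müller et al. (2026), and theirs is the only earlier proof we know. Our contribution is the shorter route, whose ingredients have precedents.

The identity (3) below is a one-token Bayes formula. It appears in conditional form in Dmitriev, Huang and Wei (2026, Section 3.1). Equivalent formulas in terms of the leave-one-out denoiser appear in Gourevitch et al. (2026, Proposition 1) and Casado Noguerales et al. (2026, Section 4). We read its numerator as the law of a string coupled to the noisy one, so the passage to the limit needs no denoiser, bridge formula or time-reversal theorem.

Formula $(\star)$ comes from the standard likelihood of a channel with errors and erasures, and $F_u$ is a weighted form of the distance enumerator of coding theory. The uniform case of this likelihood also opens the proof of Lemma B.1 in Müller et al. The absorbing case is equivalent to the factorization behind Theorem 1 of Ou et al. (2024). Writing the two as one formula lets a single computation prove both theorems. None of these results is assumed below.

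## 2 Small-Noise Expansion of the Reverse Kernel in Closed Form

This section fixes notation and states the results. The main proof is in Appendix A.1.

### 2.1 Recap of the Two Forward Processes

**General setup.** Let $X_0\sim p_{\mathrm{data}}$ take values in $[K]^H$, and put $D=\operatorname{supp}(p_{\mathrm{data}})$. At each step $t\in[T]$, every token is independently redrawn from a law $\pi$ with probability $\beta_t$, and is otherwise kept. Let $q_t$ be the law of the resulting string $X_t$.

**Uniform diffusion.** Here $\pi$ is uniform on $[K]$, and strings lie in $[K]^H$.

**Absorbing diffusion.** Here $\pi$ is the point mass at a mask $m\notin[K]$, and strings lie in $([K]\cup\{m\})^H$.

By time $t$, a token has been redrawn with probability $\sigma_t=1-\prod_{j\le t}(1-\beta_j)$, and in that event its law is $\pi$. Given $X_0=z$, the positions therefore evolve independently, with

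$$
\mathbb P[X_t^i=b\mid X_0=z]=(1-\sigma_t)\mathbf 1\{b=z^i\}+\sigma_t\,\pi(b). \tag{1}
$$

**The reverse kernel.** Fix a string $x$, a position $h$ and a token $y\in[K]\setminus\{x^h\}$. Let $x'$ be $x$ with its $h$-th token changed to $y$. For absorbing diffusion we require $x^h=m$ and $q_t(x)>0$. The object of study is

$$
R_t:=\frac{q^h_{t-1|t}(y\mid x)}{\beta_t\,\pi(x^h)}=\frac{\mathbb P[X_{t-1}^h=y\mid X_t=x]}{\beta_t\,\pi(x^h)},
$$

defined when $\beta_t>0$. The denominator equals $\beta_t/K$ for uniform diffusion and $\beta_t$ for absorbing diffusion, as in Müller et al.

### 2.2 Main Results: Exact Limits and Their Expansions

We keep the original assumption on the schedule, which may depend on $T$.

**Assumption 2.1 (Noise schedule).** For each fixed $\sigma\in(0,1)$, choose $t=t_\sigma(T)$ to minimize $|\sigma_t-\sigma|$. Then $\sigma_t\to\sigma$ and $\beta_t\to0$ as $T\to\infty$.

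For a string $u$, let $\operatorname{proj}_D(u)$ be the set of points of $D$ nearest to $u$. With the convention $0^0=1$, define the polynomial

$$
F_u(r):=\sum_{z\in D}p_{\mathrm{data}}(z)\,r^{\,d(u,z)-d(u,D)},
\qquad\text{so that}\qquad
F_u(0)=p_{\mathrm{data}}(\operatorname{proj}_D(u))>0. \tag{2}
$$

The exponent and the coefficient of the edit $x\to x'$ are

$$
\Delta:=d(x',D)-d(x,D)\in\{-1,0,1\},
\qquad
\rho:=\frac{p_{\mathrm{data}}(\operatorname{proj}_D(x'))}{p_{\mathrm{data}}(\operatorname{proj}_D(x))}=\frac{F_{x'}(0)}{F_x(0)}.
$$

In asymptotic statements, $K$, $H$, $p_{\mathrm{data}}$ and the edit are fixed.

**Small-noise expansion: Uniform diffusion.** The first theorem contains Theorem 2.1 of Müller et al.

**Theorem 2.1 (Rate separation for uniform diffusion).** *Under Assumption 2.1, for every $\sigma\in(0,1)$,*

$$
\lim_{T\to\infty}R_{t_\sigma(T)}=r^{\Delta}\,\frac{F_{x'}(r)}{F_x(r)},
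\qquad r=\frac{\sigma}{K-(K-1)\sigma}.
$$

*In particular, as $\sigma\to0$,*

$$
\lim_{T\to\infty}R_{t_\sigma(T)}=
\begin{cases}
(\sigma/K)^{-1}\rho+O(1), & \Delta=-1,\\
\rho+O(\sigma), & \Delta=0,\\
(\sigma/K)\,\rho+O(\sigma^2), & \Delta=1.
\end{cases}
$$

The power of $r$ depends on the data only through $D$. Frequencies enter through the two polynomials.

**Small-noise expansion: Absorbing diffusion.** The second theorem contains their Theorem 2.2.

**Theorem 2.2 (Rate separation for absorbing diffusion).** *Under Assumption 2.1, for every $\sigma\in(0,1)$,*

$$
\lim_{T\to\infty}R_{t_\sigma(T)}=\frac{1-\sigma}{\sigma}\,\rho\,\mathbf 1\{\Delta=-1\}.
$$

*In particular, the limit is $\sigma^{-1}\rho+O(1)$ for an edit that approaches the support, and $0$ otherwise.*

**Connection with discrete scores.** Both closed forms are the ratio $q_t(x')/q_t(x)$ at noise level $\sigma$. This is the concrete score (Meng et al., 2022), which determines the reverse rates in continuous time (Campbell et al., 2022).

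### 2.3 Implication: Three Scales on a Coarse Time Grid

If only the order of magnitude of $R_t$ is needed, the limit $T\to\infty$ can be dropped.

**Corollary 2.1 (Separation under the linear schedule).** *Consider uniform diffusion with $\sigma_t=t/T$ and $2\le t\le T-1$. Put $r=\sigma_t/(K-(K-1)\sigma_t)$. If $r\le\min\{F_x(0),F_{x'}(0)\}$, then*

$$
\tfrac14\,r^{\Delta}\rho\le R_t\le4\,r^{\Delta}\rho.
$$

*Proof.* By Theorem A.1, $R_t=\theta\,r^\Delta F_{x'}(r)/F_x(r)$, where

$$
\frac12\le\frac{t-1}{t}\le\theta\le\frac{T-t+1}{T-t}\le2.
$$

The coefficients of $F_u$ are nonnegative and sum to one. Hence $F_u(0)\le F_u(r)\le F_u(0)+r\le2F_u(0)$ for $u\in\{x,x'\}$. ∎

## 3 Limitations and Future Directions

Like the original theorems, these results describe the exact reverse kernel. They do not establish the order in which a trained network learns its features. The leading coefficient in Theorem 2.1 is guaranteed to be accurate when $r$ is small compared with the two projection masses, and these masses can be exponentially small in $H$. The closed form holds at all noise levels, so it may help in studying the effective supports proposed by Müller et al.

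## Appendix A: Deferred Proofs for Section 2

### A.1 Proof of Theorems 2.1 and 2.2

Let $t=t_\sigma(T)$, with $T$ large enough that $s:=\sigma_t\in(0,1)$.

**Roll back one token.** Let $Y$ be $X_t$ with its $h$-th token replaced by $X_{t-1}^h$. Then

$$
\{X_{t-1}^h=y,\ X_t=x\}=\{Y=x',\ X_t^h=x^h\}.
$$

Given $Y=x'$, the event $X_t^h=x^h$ says that step $t$ redraws position $h$ as $x^h$, because $x^h\ne y$. Such a redraw is independent of $Y$ and has probability $\beta_t\pi(x^h)$. Hence

$$
R_t=\frac{\mathbb P[Y=x']}{q_t(x)}. \tag{3}
$$

Since $\mathbb P[Y\ne X_t]\le\beta_t$, the numerator is within $\beta_t$ of $q_t(x')$.

**Count mismatches.** By (1), a clean token appears at time $t$ as itself with probability $a$, and as each other token of $[K]$ with probability $ar$, where

$$
\text{uniform: }\ a=1-s+\frac sK,\ \ r=\frac{s}{K-(K-1)s};
\qquad
\text{absorbing: }\ a=1-s,\ \ r=0.
$$

In the absorbing case it appears as $m$ with probability $s$. Let $u$ have $k$ masks, so that $k=0$ in the uniform case. Every mask disagrees with every $z\in D$, so exactly $d(u,z)-k$ of the other $H-k$ tokens disagree with $z$. Therefore

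$$
q_t(u)=\sum_{z\in D}p_{\mathrm{data}}(z)\,s^ka^{H-k}r^{\,d(u,z)-k}
=s^ka^{H-k}\,r^{\,d(u,D)-k}F_u(r). \tag{4}
$$

**Divide.** In the absorbing case, if $x$ has $k$ masks, then (4) shows that $q_t(x)>0$ means $d(x,D)=k$. The string $x'$ has $k-1$ masks, so its exponent of $r=0$ in (4) is $\Delta+1$. Thus (4) gives

$$
\frac{q_t(x')}{q_t(x)}=S(s):=
\begin{cases}
r^{\Delta}\,F_{x'}(r)/F_x(r) & \text{(uniform)},\\[1mm]
\dfrac{1-s}{s}\;0^{\Delta+1}\rho & \text{(absorbing)}.
\end{cases} \tag{5}
$$

The right side of (4) is continuous in $s\in(0,1)$, and is positive there for $u=x$. As $T\to\infty$ we have $s\to\sigma$ and $\beta_t\to0$, so (3) gives $R_t\to S(\sigma)$. This proves both closed forms.

The expansions follow by substitution. For uniform diffusion, $r=(\sigma/K)(1+O(\sigma))$ and $F_u(r)=F_u(0)(1+O(\sigma))$, so $S(\sigma)=(\sigma/K)^\Delta\rho\,(1+O(\sigma))$. For absorbing diffusion, $(1-\sigma)/\sigma=\sigma^{-1}-1$. ∎

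### A.2 Finite-Step Versions of Theorems 2.1 and 2.2

At finite $T$, we compare $Y$ with $X_t$ multiplicatively.

**Theorem A.1 (Rate separation in discrete time).** *Let $\beta_t>0$ and $\sigma_t<1$. For either mechanism, with $S$ as in (5),*

$$
R_t=\theta\,S(\sigma_t)\qquad\text{for some }\ \theta\in\left[\frac{\sigma_{t-1}}{\sigma_t},\ \frac1{1-\beta_t}\right].
$$

*For absorbing diffusion one may take $\theta=1/(1-\beta_t)$. Consequently, if $\sigma\to0$ with*

$$
\beta_t=O(\sigma^2),\qquad \sigma_t=\sigma+O(\sigma^2), \tag{6}
$$

*then the expansions in Theorems 2.1 and 2.2 hold for $R_t$ itself.*

*Proof.* Equations (3)–(5) were derived without taking a limit. Given $X_0=z$, the probabilities of $Y=x'$ and of $X_t=x'$ are products over positions that differ only in the $h$-th factor. By (1), this factor is

$$
(1-s)\mathbf 1\{y=z^h\}+s\,\pi(y),
$$

with $s=\sigma_{t-1}$ for $Y$ and $s=\sigma_t$ for $X_t$. Passing from $X_t$ to $Y$ multiplies the first summand by $1/(1-\beta_t)\ge1$ and the second by $\sigma_{t-1}/\sigma_t\le1$. For absorbing diffusion the second summand is zero. Averaging over $z$ and applying (3) and (5) proves the claims about $\theta$.

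Since $0\le\sigma_t-\sigma_{t-1}\le\beta_t$, condition (6) gives $\theta=1+O(\sigma)$ and $\sigma_t=\sigma(1+O(\sigma))$. Substituting these into the expansions of $S$ from Appendix A.1 proves the last claim. ∎

Theorems B.1 and B.2 of Müller et al. take $\beta_t$ and the grid spacing near $\sigma$ to be $O(1/T)$, with $1/T=O(\sigma^2)$. As in their proofs, the constants are understood to be uniform as $\sigma\to0$. These hypotheses imply (6), because $\sigma_t$ is the grid point nearest to $\sigma$, so Theorem A.1 contains both results. For a non-improving unmasking it gives exactly $0$ in place of their $O(\sigma)$, in agreement with the standard masked reverse kernel recalled in their Appendix A.
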